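\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ii}{\mathrm{i}}

\title{The CLT and Strong Approximation for Geometrically Mixing Non-stationary Markov Jump Processes on Countable State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
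\maketitle

\begin{abstract}
We study the cumulative reward $R(t)$ of a countable state Markov jump process whose rates and rewards vary measurably with time. We assume that the process mixes geometrically fast in a weighted total variation norm, that its marginal laws are tight and bounded in that norm, and that the reward earned in unit time has a weighted exponential moment. This covers the finite state models of Fischer and Glynn, and also single-server queues with unlimited waiting room that are stable on average but repeatedly overloaded. No growth condition is placed on $\sigma^2(t)=\Var R(t)$. We bound the error in the central limit theorem (CLT) by a multiple of $\log(2+t/\sigma^2(t))/\sigma(t)$, so that the CLT holds whenever $\sigma(t)/\log t\to\infty$. For each horizon $T$, we also couple the centered reward path to a time-changed Brownian motion with an error of order $\log T\cdot\log(2+\sigma(T)/\log T)$. A loss system with stationary rates and zero-one jump rewards shows that the threshold $\log t$ and both error bounds are optimal in the worst case. If the variance grows linearly over every long time window, the coupling error improves to $O(\log t)$ almost surely.
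\end{abstract}

\section{Introduction}

Demand at a call center or repair facility rises and falls over the day, and there are often hours in which work arrives faster than it can be cleared. A natural model is a Markov jump process $X=(X(t):t\ge0)$ with time-dependent rate matrices $Q(t)$. When the backlog has no fixed cap, the state space $S$ is infinite. Following Fischer and Glynn \cite{FG}, we measure performance by the cumulative reward
\begin{equation}\label{eq:R}
\begin{split}
R(t)\triangleq{}&\int_0^t r(s,X(s))\,ds+\sum_{T_j\le t}\GG(T_j,X(T_j-),X(T_j))\\
&+\sum_{t_i\le t}\HH(t_i,X(t_i))+\sum_{A_k\le t}\KK(A_k,X(A_k)).
\end{split}
\end{equation}
Here the $T_j$ are the jump times of $X$, the $t_i>0$ are scheduled times, and the $A_k$ are the points of a Poisson process with intensity $\beta(t,X(t))$. The lump sums $\GG$, $\HH$, $\KK$ are random, with laws that depend on the arguments shown. We write
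\[
U(t)\triangleq R(t)-\E R(t),\qquad \sigma^2(t)\triangleq\Var R(t),
\]
and we let $\Phi$ be the standard normal distribution function.

The main results of \cite{FG} are the law of large numbers (LLN) $R(t)/\E R(t)\to1$ a.s.\ and the central limit theorem (CLT) $U(t)/\sigma(t)\Rightarrow\mathcal N(0,1)$. They require a finite state space, rates bounded away from zero and infinity on a fixed irreducible graph, bounded rewards, and conditions that make the mean and variance grow linearly. Infinite state spaces are set aside there, in part because a model may switch between recurrent and transient behavior. An error of order $1/\sigma(t)$ in the CLT is anticipated in \cite[Section 7]{FG} without proof.

We treat countable state spaces and arbitrary variance growth, under two standing assumptions. Assumption \ref{b1} asks for geometric mixing in a weighted total variation norm, with marginal laws that stay bounded in that norm and keep an atom of fixed size. Assumption \ref{b2} asks for a weighted exponential moment of the reward earned in unit time. The first follows from a Lyapunov condition whose drift need only be negative on average, so periods of overload are allowed. Under these two assumptions, Theorem \ref{thm:clt} states that
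\begin{equation}\label{eq:be}
\sup_y\big|\p(U(T)\le y\sigma(T))-\Phi(y)\big|\le C\,\frac{\log(2+T/\sigma^2(T))}{\sigma(T)}.
\end{equation}
Theorem \ref{thm:sa} approximates the whole path, as one needs to do when asking whether a budget is ever exceeded. For each $T$ it provides a standard Brownian motion $W$ such that, with $L=\log(e+T)$,
\begin{equation}\label{eq:sa}
\p\Big(\sup_{t\le T}|U(t)-W(\sigma^2(t))|>CL\big[\log(2+\sigma(T)/L)+z\big]\Big)\le e^{-z},\qquad z\ge0.
\end{equation}

In summary, we establish the following under \ref{b1} and \ref{b2}:
\begin{enumerate}[label=(\arabic*)]
\item an LLN (Theorem \ref{thm:lln}) and the bound \eqref{eq:be}, which gives the CLT whenever $\sigma(T)/\log T\to\infty$, and the rate $T^{-1/2}$ when the variance is linear;
\item the coupling \eqref{eq:sa}, in which $L$ may be replaced by $1$ if the variance grows linearly on every long window, or if the norm is unweighted and the jumps of $R$ are bounded;
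\item matching worst-case lower bounds (Theorem \ref{thm:sharp}): even with stationary rates and zero-one jump rewards, the CLT can fail when $\sigma(t)$ is of order $\log t$, and \eqref{eq:be} and \eqref{eq:sa} are attained up to constants for every order of $\sigma(T)$ between $\log T$ and $\sqrt T$.
\end{enumerate}
For the models of \cite{FG}, our results remove the variance assumption, give the error $C/\sigma(t)$, and give $U(t)=W(\sigma^2(t))+O(\log(2+\sigma(t)))$ a.s. Our constants are not explicit.

The CLT for non-stationary Markov chains goes back to Dobrushin \cite{Do}; see \cite{SV,Pe} for later treatments based on contraction and maximal correlation coefficients. For bounded functionals of uniformly elliptic chains, the CLT holds as soon as the variance diverges \cite{DS}, and Dolgopyat and Hafouta \cite{DH} showed that the error is $O(1/\sigma)$. Hafouta and Williams \cite{HW} extended this bound to exponentially $\phi$-mixing chains, and \cite{HPW} adds local limit theorems and Edgeworth expansions. These are the closest results to \eqref{eq:be}, and the unweighted case of Theorem \ref{thm:clt} is a continuous-time counterpart of them. They need mixing that is uniform over the starting state, which fails for a queue with unlimited waiting room. The extension to minorization conditions of Harris type is raised in \cite{HW}. Theorems \ref{thm:clt} and \ref{thm:sharp} show that, for countable state jump processes, both the CLT criterion and the rate must then be changed, and they identify the change. Rates of order $n^{-1/2}$ for time-homogeneous chains without uniform mixing can be found in \cite{Bo,ZX}.

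Logarithmic strong approximation is due to Koml\'os, Major and Tusn\'ady \cite{KMT} for iid summands and to Sakhanenko \cite{Sa} for independent ones. It was extended to stationary geometrically ergodic chains by Merlev\`ede and Rio \cite{MR}, and to regenerative cumulative processes by Bashtova and Shashkin \cite{BS}. In the non-stationary case, Hafouta \cite{Ha} obtained the error $o(\sigma^{1/2+\epsilon})$ for a class that includes bounded functionals of uniformly mixing chains. Polynomial rates under functional dependence conditions appear in \cite{BKW,GL}.

Our proofs use several known ideas. The perturbation argument in Lemma \ref{lem:mgf} is a time-dependent form of Nagaev's method \cite{Na}, and blocks of comparable variance are used in \cite{DH,Ha}. The dyadic quantile construction is from \cite{KMT}, and conditional use of Sakhanenko's couplings appears in \cite{BLW}. Two steps deal with the lack of uniform mixing. The first is an exponential moment bound for a block on a scale set jointly by its standard deviation and the logarithm of its length. The second is to run the dyadic construction conditionally on the excursions that straddle the dyadic points.

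Section \ref{sec:mix} gives the assumptions and a drift criterion for them, and Section \ref{sec:exp} develops the moment bounds. The LLN and CLT are proved in Section \ref{sec:clt}, and the strong approximation in Section \ref{sec:sa}. Section \ref{sec:sharp} contains the lower bounds.

\section{Mixing on a Countable State Space}\label{sec:mix}

Throughout, $S$ is finite or countable and all model data are measurable in $t$. The rate matrices are conservative, with $\sup_t|Q(t,x,x)|<\infty$ for each $x$, and $X$ is right continuous and non-explosive. Rewards may have either sign, and the lump sums are independent given $X$ and the $A_k$. Thus, given the history of $(X,R)$ up to a stopping time $\rho$, the law of the future states and reward increments depends only on $(\rho,X(\rho))$.

We write $\p_{s,x}$ and $\E_{s,x}$ for the process started from $x$ at time $s$, $P(s,t)$ for the transition matrices, and $p(t)$ for the law of $X(t)$. Given $V:S\to[1,\infty)$, the norm of a complex measure $\zeta$ on $S$ is $\|\zeta\|\triangleq\sum_x|\zeta(x)|V(x)$. Our standing assumptions involve $V$ and constants $A\ge1$ and $a,\gamma>0$.

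\begin{assumption}\label{b1}
For $0\le s\le t$ and $x\in S$,
\[
\|P(s,t,x,\cdot)-p(t)\|\le Ae^{-\gamma(t-s)}V(x),\qquad \|p(t)\|\le A,\qquad \max_yp(t,y)\ge1/A.
\]
\end{assumption}

\begin{assumption}\label{b2}
For $0\le s\le t\le s+1$ and $x\in S$,
\[
\E_{s,x}\Big[\exp\Big(a\sup_{s\le u\le t}|R(u)-R(s)|\Big)V(X(t))\Big]\le AV(x).
\]
\end{assumption}

The last inequality in \ref{b1} holds for some $A$ whenever the $p(t)$ are tight. The next two assumptions are optional, and serve only to remove logarithmic factors.

\begin{assumption}\label{b3}
$V\equiv1$, and the jumps of $R$ are at most $A$ in absolute value.
\end{assumption}

\begin{assumption}\label{b4}
$\Var(R(t)-R(s))\ge(t-s)/A-A$ for $0\le s\le t$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$ in deterministic bounds, depend only on the constants in the hypotheses in force.

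\begin{remark}
Assumptions 1--5 of \cite{FG} imply \ref{b1}--\ref{b3}. Indeed, \cite[Proposition 1]{FG} gives \ref{b1} with $V\equiv1$. The rewards there are bounded, and the number of lump sums in a unit interval is dominated by a constant plus a Poisson random variable.
\end{remark}

For infinite $S$, the standing assumptions can be checked from the rates.

\begin{proposition}\label{prop:drift}
Let $V$ have finite sublevel sets, and let $\|p(0)\|<\infty$. Suppose that the following hold for some $b\ge1$ and $a,w>0$.
\begin{enumerate}[label=(\alph*)]
\item The pairs $(x,y)$ with $\inf_tQ(t,x,y)>0$ form a strongly connected graph on $S$.
\item $Q(t)V\le g(t)V+b$, where $g$ is bounded and measurable and $\int_s^{s+w}g(u)\,du\le-1$ for all $s$.
\item $\inf_i(t_{i+1}-t_i)>0$, $\E e^{a|\HH(t_i,x)|}\le b$, and for all $t$ and $x$,
\[
\sum_{y\ne x}Q(t,x,y)\Big(\frac{V(y)}{V(x)}\E e^{a|\GG(t,x,y)|}-1\Big)+\beta(t,x)\big(\E e^{a|\KK(t,x)|}-1\big)+a|r(t,x)|\le b.
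\]
\end{enumerate}
Then \ref{b1} and \ref{b2} hold for some $A$ and $\gamma$.
\end{proposition}

\begin{proof}
We follow the argument of Hairer and Mattingly \cite{HM}. Dynkin's formula, stopped on leaving finite sets, and Fatou's lemma give
\[
P(s,t)V\le e^{\int_s^tg}V+b\int_s^te^{\int_u^tg}\,du\le Ce^{-c(t-s)}V+C_0 .
\]
Hence the $p(t)$ are bounded in norm and tight. Choose $u>0$ so that $P\triangleq P(s,s+u)$ satisfies $PV\le V/2+C_0$ for all $s$. Fix a state $o$ and put $F=\{V\le8C_0\}$. From each state of the finite set $F$, the process can follow a fixed path of the graph to $o$ and stay there. So $P(x,o)\ge\delta>0$ on $F$, uniformly in $s$. With $M=2C_0/\delta$,
\[
\sum_z|P(x,z)-P(y,z)|(V(z)+M)\le\tfrac12(V(x)+V(y))+2C_0+2M\big(1-\delta I(x,y\in F)\big).
\]
If $x,y\in F$, the right side equals $\frac12(V(x)+V(y))+2M(1-\delta/2)$. Otherwise $V(x)+V(y)>8C_0$, and it is at most $\frac34(V(x)+V(y))+2M$. In both cases it is at most $(1-c)(V(x)+V(y)+2M)$. A real measure of total mass zero is a mixture of differences $\delta_x-\delta_y$, with $x$ drawn from its positive part and $y$ from its negative part. Thus $P$ contracts such measures by the factor $1-c$ in the equivalent norm with weight $V+M$. Iterating from $\delta_x-p(s)$ proves \ref{b1}.

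Let $\bar R(t)$ be the total variation of $R$ over $(s,t]$. By (c), the process $e^{a\bar R(t)-bt}V(X(t))$ is a non-negative local supermartingale between scheduled times. At each scheduled time its conditional mean is multiplied by at most $b$. This proves \ref{b2}.
\end{proof}

\begin{remark}\label{rem:queue}
Consider the $M_t/M_t/1$ queue with unlimited waiting room, started empty. Suppose that its arrival and service rates $\lambda(t)$ and $\mu(t)$ are bounded away from zero and infinity, and that $\inf_s\int_s^{s+w}(\mu-\lambda)>0$ for some $w$. (See \cite{GZ} for convergence rates in such models.) With $V(x)=e^{\eta x}$ we may take
\[
g=\lambda(e^\eta-1)+\mu(e^{-\eta}-1)=-\eta(\mu-\lambda)+O(\eta^2),
\]
so (b) holds for small $\eta$ after enlarging $w$. Condition (c) holds when $r$ and $\beta$ are bounded, the $t_i$ are separated, and the lump sums have a uniformly bounded exponential moment.

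The number of departures also satisfies \ref{b4}. To see this, condition on the states at integer times, which makes the increments over unit intervals independent. Each such interval begins and ends with an empty queue with probability at least $c$, and its increment then has conditional variance at least $c$.
\end{remark}

\section[Exponential Moment Bounds for R(t)]{Exponential Moment Bounds for $R(t)$}\label{sec:exp}

We shall observe $(X,U)$ along several grids, so we first work in discrete time. Consider states $(X_k:k\ge0)$ and increments $(Y_k:k\ge1)$ such that, given the past, the law of $(X_k,Y_k)$ depends only on $k$ and $X_{k-1}$. Let $P_k$ be the transition matrix of step $k$ and let $p_k$ be the law of $X_k$. Put $U_k=Y_1+\dots+Y_k$ and $v_k=\Var U_k$. We call the chain \emph{admissible} if there are states $o_k$ and constants $a_1,A_1>0$ such that, for all $k$ and $x$,
\begin{gather}
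\E_{k-1,x}\big[e^{a_1|Y_k|}V(X_k)\big]\le A_1V(x),\label{eq:c1}\\
\|P_k(x,\cdot)-p_k\|\le\frac{V(x)}{6A^3},\qquad\|p_k\|\le A,\qquad p_k(o_k)\ge\frac1A.\label{eq:c2}
\end{gather}
Condition \eqref{eq:c2} implies that $\|\zeta P_k\|\le\|\zeta\|/6$ for every complex $\zeta$ of total mass zero. It also implies that
\begin{equation}\label{eq:oo}
V(o_k)\le A^2,\qquad \p_{j,o_j}(X_l=o_l)\ge\frac1{2A}\quad(j<l).
\end{equation}
A time $k$ with $X_k=o_k$ is a \emph{renewal}. The \emph{bridge} from $j$ to $l$ is the chain started from $o_j$ at time $j$ and conditioned on $X_l=o_l$.

\begin{lemma}\label{lem:mgf}
For an admissible chain there are analytic functions $\Lambda_k$ on a disc $|\theta|<c$, with $\Lambda_k(0)=0$, such that $\E e^{\theta U_k}=e^{\Lambda_k(\theta)}$ and $|\Lambda_k-\Lambda_{k-1}|\le C$.

For $j<l$, let $\E^*$ refer either to the chain started at time $j$ from a law of norm at most $A^2$, or to the bridge from $j$ to $l$. Then, on the same disc,
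\[
\E^*e^{\theta(U_l-U_j)}=\exp\big(\Lambda_l(\theta)-\Lambda_j(\theta)+\varepsilon(\theta)\big),
\]
where $\varepsilon$ is analytic, $\varepsilon(0)=0$ and $|\varepsilon|\le C$. In particular,
\begin{equation}\label{eq:mv}
\E^*(U_l-U_j)=\E(U_l-U_j)+O(1),\qquad \Var^*(U_l-U_j)=v_l-v_j+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $P_k^\theta(x,y)=\E_{k-1,x}[e^{\theta Y_k};X_k=y]$. By \eqref{eq:c1}, this operator on measures is analytic in $\theta$ near $0$, and $D_k\triangleq P_k^\theta-P_k$ has norm $O(|\theta|)$. Let $\mathcal B_k$ be the set of complex measures of total mass one within distance $2A^2$ of $p_k$. For $\nu\in\mathcal B_{k-1}$, define
\[
\lambda_k(\nu)=\nu P_k^\theta\mathbf 1=1+O(|\theta|),\qquad
F_k(\nu)=\frac{\nu P_k^\theta}{\lambda_k(\nu)}=\nu P_k+\frac{\nu D_k-(\nu D_k\mathbf 1)\nu P_k}{1+\nu D_k\mathbf 1}.
\]
The last fraction has norm and Lipschitz constant $O(|\theta|)$ on $\mathcal B_{k-1}$. For small $|\theta|$, therefore, $|\lambda_k-1|\le1/2$, the map $F_k$ is a $\frac12$-contraction, and $\|F_k(p_{k-1})-p_k\|\le A^2$. So $F_k$ maps $\mathcal B_{k-1}$ into $\mathcal B_k$.

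Let $\nu_0=p_0$ and $\nu_k=F_k(\nu_{k-1})$. These measures are analytic in $\theta$, and $\E e^{\theta U_l}=\prod_{k\le l}\lambda_k(\nu_{k-1})$. We define $\Lambda_l$ as the sum of the principal logarithms of the factors.

If $(\nu_k')$ is the orbit of another starting law at time $j$, then $\|\nu_k'-\nu_k\|\le C2^{-(k-j)}$. The logarithms of corresponding factors thus differ by a geometrically summable amount, which proves the first case.

For the bridge, the generating function has one further factor, namely $\nu_l'(o_l)$ divided by its value at $\theta=0$. The numerator is analytic and bounded, and the denominator is at least $1/(2A)$ by \eqref{eq:oo}. On a smaller disc this factor is within $1/2$ of $1$, which proves the second case. Cauchy's estimates give \eqref{eq:mv}.
\end{proof}

Time $0$ and the renewals divide the chain into \emph{excursions}. The \emph{cost} of a stretch $(j,l]$ is $\Gamma(j,l)\triangleq\sum_{j<k\le l}(1+|Y_k|)$.

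\begin{lemma}\label{lem:exc}
For an admissible chain, let $\tau$ be the first renewal strictly after $j$. Then, for $l\ge j$,
\[
\E_{j,x}\big[e^{c\Gamma(j,l)}V(X_l);\tau>l\big]\le Ce^{-c(l-j)}V(x),\qquad \E_{j,x}e^{c\Gamma(j,\tau)}\le CV(x).
\]
\end{lemma}

\begin{proof}
Put $\tilde V=V+2A^2$. By \eqref{eq:c2},
\[
\E_{k-1,x}[\tilde V(X_k);X_k\ne o_k]\le A+2A^2\Big(1-\frac1A\Big)+\frac{1+2A^2}{6A^3}V(x)\le\Big(1-\frac1{2A}\Big)\tilde V(x).
\]
By \eqref{eq:c1}, inserting the factor $e^{\epsilon(1+|Y_k|)}$ raises the left side by $O(\epsilon)V(x)$. For small $\epsilon$ the bound therefore persists with $1-1/(4A)$. Iteration gives the first inequality. For the second, apply \eqref{eq:c1} to the last step and sum over the values of $\tau$.
\end{proof}

Now assume \ref{b1} and \ref{b2}. Fix $h_0\ge1$ with $Ae^{-\gamma h_0}\le1/(6A^3)$, and take any $h\in[h_0,2h_0]$. The \emph{base chain} has $X_k=X(kh)$ and $U_k=U(kh)$, with $o_k$ a most likely state at time $kh$. Put
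\[
\osc(j,l)\triangleq\sup_{jh\le t\le lh}|U(t)-U(jh)|,\qquad Y_k^*\triangleq\osc(k-1,k).
\]
By \ref{b1} and \ref{b2}, $\E R$ changes by at most $C$ in unit time. Iterating \ref{b2} then shows that both $(X_k,Y_k)$ and $(X_k,Y_k^*)$ are admissible, with constants independent of $h$. Moreover,
\begin{equation}\label{eq:var}
|\sigma^2(t)-v_k|\le C\quad(kh\le t\le(k+1)h),\qquad v_l-v_j=\Var(U_l-U_j)+O(1)\ge-C\quad(j\le l).
\end{equation}
The second statement is \eqref{eq:mv} with starting law $p_j$. For the first, the proof of Lemma \ref{lem:mgf} gives
\[
\E e^{\theta U(t)}=e^{\Lambda_k(\theta)}\sum_x\nu_k(x)\,\E_{kh,x}e^{\theta(U(t)-U(kh))}=e^{\Lambda_k(\theta)}(1+O(|\theta|)),
\]
and Cauchy's estimate applies again.

The next result is the source of the logarithms in \eqref{eq:be} and of the factor $L$ in \eqref{eq:sa}. Its proof adapts the stopping argument of John and Nirenberg \cite{JN}.

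\begin{proposition}\label{prop:block}
Assume \ref{b1} and \ref{b2}, and let $H,L\ge1$. Suppose that $j<l$ and $v_l-v_j\le HL^2$ for the base chain. Suppose also that either $l-j\le He^{HL}$ or \ref{b3} holds. Then
\[
\E_{j,x}\big[e^{a_2\osc(j,l)/L}\,V(X_l)\big]\le A_2V(x),\qquad x\in S,
\]
where $a_2,A_2>0$ depend only on $A,a,\gamma$ and $H$.
\end{proposition}

\begin{proof}
Suppose first that $l-j\le He^{HL}$, and compute costs with the $Y_k^*$. By \eqref{eq:mv} and \eqref{eq:var}, there is a constant $K$ such that
\begin{equation}\label{eq:second}
\E_{i,o_i}(U_l-U_i)^2\le K^2L^2,\qquad j\le i\le l.
\end{equation}
Start from $o_i$ at time $i$, and let $\rho$ be the first renewal $k>i$ with $|U_k-U_i|>8KL$. On $\{\rho\le l\}$, \eqref{eq:second} shows that $|U_l-U_\rho|\le2KL$ with conditional probability at least $3/4$. Hence
\[
\tfrac34\,\p_{i,o_i}(\rho\le l)\le\p_{i,o_i}(|U_l-U_i|\ge6KL)\le\tfrac1{36},
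\]
so $\p_{i,o_i}(\rho\le l)\le1/27$.

Let $\Xi=\osc(i,\rho\wedge l)$. Then $\Xi\le8KL+D$, where $D$ is the largest cost of an excursion that starts in $[i,l)$. Lemma \ref{lem:exc} gives $\E_{i,o_i}e^{cD}\le CHe^{HL}$, so $\E_{i,o_i}e^{cD/L}\le C$ by Jensen's inequality. Using Jensen's inequality again, we can choose $a_2$ so small that $\E_{i,o_i}e^{2a_2\Xi/L}\le2$. We also take $a_2$ smaller than $a_1$ and than the constant $c$ of Lemma \ref{lem:exc}.

Put $f=\max_{j\le i\le l}\E_{i,o_i}e^{a_2\osc(i,l)/L}$, which is finite by \eqref{eq:c1}. On $\{\rho\le l\}$ we have $\osc(i,l)\le\Xi+\osc(\rho,l)$. The Markov property and the Cauchy--Schwarz inequality give
\[
f\le\sqrt2+\sqrt{2/27}\,f,
\]
and so $f\le2$.

For a general starting state, split at the first renewal and use Lemma \ref{lem:exc} to get $\E_{j,x}e^{a_2\osc(j,l)/L}\le CV(x)$. To insert the weight $V(X_l)$, split according to the last renewal $i\in(j,l]$. By the bound just proved and the first inequality of Lemma \ref{lem:exc}, the term for $i$ is at most $CV(x)e^{-c(l-i)}$. The term with no renewal is at most $CV(x)$. Summing proves the claim.

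Under \ref{b3}, the bound \eqref{eq:mv} applies to every starting state. With \ref{b2}, this extends \eqref{eq:second} to every starting time $s\in[jh,lh]$ and every state. Take $\rho=\inf\{t>s:|U(t)-U(s)|>8KL\}$, and let $f$ be the supremum over all such starting points. The jumps of $U$ are bounded, so $\Xi\le8KL+C$ whatever the length of the block. The same recursion gives $f\le2$, which suffices because $V\equiv1$.
\end{proof}

\section[The LLN and CLT for R(t)]{The Law of Large Numbers and CLT for $R(t)$}\label{sec:clt}

\begin{theorem}\label{thm:lln}
Under \ref{b1} and \ref{b2}, $U(t)=O(\sqrt{t\log t})$ a.s.\ as $t\to\infty$. In particular, $R(t)/\E R(t)\to1$ a.s.\ whenever $|\E R(t)|/\sqrt{t\log t}\to\infty$.
\end{theorem}

\begin{proof}
For the base chain, $\Lambda_k(0)=\Lambda_k'(0)=0$ and $|\Lambda_k|\le Ck$, so $|\Lambda_k(\theta)|\le Ck|\theta|^2$. Chernoff's bound gives $\p(|U_k|>C\sqrt{k\log k})=O(k^{-2})$. Also $\p(Y_k^*>C\log k)=O(k^{-2})$ by \eqref{eq:c1}. The Borel--Cantelli lemma completes the proof.
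\end{proof}

\begin{theorem}\label{thm:clt}
Under \ref{b1} and \ref{b2}, there is a constant $C=C(A,a,\gamma)$ such that
\[
\sup_y\big|\p(U(T)\le y\sigma(T))-\Phi(y)\big|\le C\,\frac{\log(2+T/\sigma^2(T))}{\sigma(T)}
\]
whenever $\sigma(T)>0$. In particular, $U(T)/\sigma(T)\Rightarrow\mathcal N(0,1)$ if $\sigma(T)/\log T\to\infty$. If \ref{b3} also holds, the logarithm can be omitted from the bound.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma(T)$ and $L=\log(e+T/\sigma^2)$. It suffices to prove the bound $CL/\sigma$. This is trivial if $\sigma<L$, and also if $T<h_0$, since then $\sigma\le C$. Otherwise choose $h\in[h_0,2h_0]$ so that $T/h$ is an integer.

Cut the steps of the base chain into consecutive blocks. End a block as soon as $v_k$ has increased by at least $L^2$ since its start, or it contains $\lceil e^{2L}\rceil$ steps, or time $T$ is reached. Among the blocks other than the last, let $n_1$ end for the first reason and let $n_2$ be the number of the rest. Since $T\le\sigma^2e^L$,
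\[
n_2\le Te^{-2L}\le\sigma^2e^{-L}\le\sigma^2/L^2 .
\]
By \eqref{eq:var}, $\sigma^2\ge n_1L^2-C(n_2+1)$. So there are at most $C\sigma^2/L^2$ blocks in all.

Each block satisfies the hypotheses of Proposition \ref{prop:block} with a fixed $H$. Hence the states at the block ends, together with the block increments of $U$ divided by $L$, form an admissible chain with constants independent of $T$. By Lemma \ref{lem:mgf}, $\E e^{\theta U(T)/L}$ has an analytic logarithm of size $O(\sigma^2/L^2)$ on a fixed disc. Put $\Delta=\sigma/L$. Cauchy's estimate for the third derivative gives
\[
\E e^{\ii uU(T)/\sigma}=\exp\big(-u^2/2+O(|u|^3/\Delta)\big),\qquad |u|\le c\Delta .
\]
After reducing $c$, the left side differs from $e^{-u^2/2}$ by at most $C|u|^3e^{-u^2/4}/\Delta$. Esseen's smoothing inequality now gives the bound $C/\Delta$.

Under \ref{b3}, take $L=1$ and drop the limit on the length of a block.
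\end{proof}

Because the constant is uniform over models, truncation extends the CLT to some rewards without exponential moments.

\begin{corollary}\label{cor:poly}
Assume \ref{b1}. Let $R(t)=R_0(t)+\int_0^tr_1(s,X(s))\,ds$, where $R_0$ satisfies \ref{b2} and $|r_1(t,x)|\le A(1+\log V(x))^q$ for some $q\ge0$. If $\sigma(T)/(\log T)^{q+1}\to\infty$, then $U(T)/\sigma(T)\Rightarrow\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
Let $R^T$ be the reward with $r_1$ replaced by $r_1I(V\le T^8)$. Since $r_1^2\le CV^{1/2}$ and $\|p(t)\|\le A$, Minkowski's inequality bounds the $L^2$ norm of $R(T)-R^T(T)$ by $C/T$. For $T\ge e$, the reward $R^T/(\log T)^q$ satisfies \ref{b2} with constants independent of $T$. Apply Theorem \ref{thm:clt} to it.
\end{proof}

For the queue of Remark \ref{rem:queue}, Corollary \ref{cor:poly} covers the holding cost $\int_0^tX(s)\,ds$, whose variance is at least $ct-C$ by the conditioning argument given there. The CLT therefore holds for the single-server example of \cite[Section 10]{FG}, started empty, with its capacity limit removed.

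\section[The Strong Approximation for R(t)]{The Strong Approximation for $R(t)$}\label{sec:sa}

In this section the probability space is enlarged whenever further randomness is needed.

\begin{theorem}\label{thm:sa}
Assume \ref{b1} and \ref{b2}. There is a constant $C=C(A,a,\gamma)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $T>0$ there is a standard Brownian motion $W$ for which \eqref{eq:sa} holds with $L=\log(e+T)$.
\item If \ref{b3} or \ref{b4} also holds, there is a single $W$ for which \eqref{eq:sa} holds with $L=1$ for all $T$. Moreover,
\[
R(t)=\E R(t)+W(\sigma^2(t))+O\big(\log(2+\sigma(t))\big)\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

The error in (a) is $o(\sigma(T))$ in probability when $\sigma(T)/\log T\to\infty$. So the functional CLT in the variance clock holds under the same condition as the CLT.

We rely on the following result of Sakhanenko \cite{Sa}, in the form given in \cite[Theorem 1]{Za}.

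\begin{proposition}[Sakhanenko]\label{prop:sak}
Let $\xi_1,\dots,\xi_n$ be independent and centered, and suppose that $\E|\xi_k|^3e^{|\xi_k|/b}\le b\,\E\xi_k^2$ for some $b>0$ and all $k$. They can be coupled with independent centered normal variables $\eta_k$ of the same variances so that
\[
\E\exp\Big(\frac{c_0}b\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-\eta_i)\Big|\Big)\le1+\frac1b\Big(\sum_{k\le n}\E\xi_k^2\Big)^{1/2},
\]
where $c_0>0$ is an absolute constant.
\end{proposition}

We also need quantile inequalities of the kind introduced in \cite{KMT}. For $0<\kappa<1$, call a centered random variable $\xi$ \emph{$(\kappa,m)$-regular} if:
\begin{enumerate}[label=\roman*)]
\item $\kappa m\le\Var\xi\le m/\kappa$;
\item $\E e^{\theta\xi}=e^{\Lambda(\theta)}$ for complex $|\theta|<\kappa$, where $\Lambda$ is analytic, $\Lambda(0)=0$ and $|\Lambda'''|\le m/\kappa$;
\item $|\E e^{(\theta+\ii u)\xi}|\le e^{\Lambda(\theta)}\big(e^{-\kappa mu^2}+\psi(u)\big)$ for real $|\theta|<\kappa$ and all real $u$, where $\psi\ge0$ and $\int\psi\le1/(\kappa m)$.
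\end{enumerate}

\begin{lemma}\label{lem:quant}
There are constants $c,C$, depending only on $\kappa$, such that the following hold for $m\ge C$.
\begin{enumerate}[label=(\alph*)]
\item Let $\xi$ be $(\kappa,m)$-regular with variance $w$ and distribution function $F$, and put $Z=\Phi^{-1}(F(\xi))$. Then $|\xi-\sqrt wZ|\le C(1+Z^2)$ on $\{|Z|\le c\sqrt m\}$.
\item Let $\xi_1,\xi_2$ be independent and $(\kappa,m)$-regular, with variances $w_1,w_2$ and sum $\xi$. Let $F(\cdot\mid\xi)$ be the conditional distribution function of $\xi_1$, and put $Z=\Phi^{-1}(F(\xi_1\mid\xi))$. Then, a.s.\ on $\{|\xi|\le cm,\ |Z|\le c\sqrt m\}$,
\[
\Big|\xi_1-\frac{w_1}{w_1+w_2}\xi-\sqrt{\frac{w_1w_2}{w_1+w_2}}\,Z\Big|\le C\Big(1+Z^2+\frac{\xi^2}m\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By iii), $\xi$ has a continuous density $f\le Cm^{-1/2}$. For $|y|\le cm$, the equation $\Lambda'(\theta)=y$ has a real solution $\theta=y/w+O(y^2/m^2)$, and
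\[
f(y)=\frac{e^{\Lambda(\theta)-\theta y}}{2\pi}\int e^{-\Lambda(\theta)-\ii uy}\,\E e^{(\theta+\ii u)\xi}\,du .
\]
For $|u|\le c$ the integrand is $\exp(-\Lambda''(\theta)u^2/2+O(m|u|^3))$. This range contributes $\sqrt{2\pi/\Lambda''(\theta)}+O(1/m)$, and the rest contributes $O(1/m)$ by iii). Writing $\varphi_w$ for the $\mathcal N(0,w)$ density, we obtain
\begin{equation}\label{eq:dens}
f(y)=\varphi_w(y)\exp\big(O(m^{-1/2}+|y|^3/m^2)\big)\quad(|y|\le cm),\qquad\p(|\xi|>\epsilon m)\le Ce^{-c_\epsilon m}.
\end{equation}
The second bound is Chernoff's, and holds for each $\epsilon>0$. The rest of the argument uses only \eqref{eq:dens} and the fact that $w$ is of order $m$.

Let $\zeta=\xi/\sqrt w$. For $|z|\le\epsilon\sqrt m$, its density is within a factor $\exp(K(1+|z|^3)/\sqrt m)$ of $\varphi_1(z)$, where $K$ is a constant. We fix $\epsilon$ so small that $16K\epsilon\le1$. Let $N$ be standard normal and let $0\le y\le\epsilon\sqrt m/2$. Given $N>y$, the overshoot $N-y$ is stochastically smaller than an unconditioned $|N|$, and $N^3\le4y^3+4(N-y)^3$. Furthermore,
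\[
\E e^{4K(|N|\wedge\epsilon\sqrt m)^3/\sqrt m}\le1+\frac C{\sqrt m},\qquad
\E\big[e^{-4K|N|^3/\sqrt m};|N|\le\tfrac12\epsilon\sqrt m\big]\ge1-\frac C{\sqrt m}.
\]
These bounds control the integral of the density over $(y,\epsilon\sqrt m]$. The remaining mass is at most $(1-\Phi(y))/\sqrt m$ if $y\le c\sqrt m$. Thus
\[
\log\frac{\p(\zeta>y)}{1-\Phi(y)}=O\Big(\frac{1+y^3}{\sqrt m}\Big),\qquad0\le y\le c\sqrt m,
\]
and the same holds for the left tail.

The derivative of $-\log(1-\Phi)$ is at least $c(1+y)$ within distance $(1+y)/2$ of $y\ge0$. It follows, after reducing $c$, that
\[
|\Phi^{-1}(\p(\zeta\le y))-y|\le\frac{C(1+y^2)}{\sqrt m}\le\frac{1+|y|}2,\qquad|y|\le c\sqrt m .
\]
By monotonicity, $|Z|\le c\sqrt m/4$ forces $|\zeta|\le c\sqrt m$, and hence $|\zeta|\le2|Z|+1$. Therefore $|\zeta-Z|\le C(1+Z^2)/\sqrt m$, which proves (a).

(b) The sum $\xi$ is $(\kappa/2,m)$-regular. Let $f_1,f_2,f$ be the three densities. Given $\xi=0$, the density of $\xi_1$ is $f_1(y)f_2(-y)/f(0)$. It satisfies \eqref{eq:dens} with $w=w_1w_2/(w_1+w_2)$; for the tail bound, use $\sup f_2\le Cf(0)$. So the argument above proves the claim when the sum is $0$.

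When the sum is $s$, with $|s|\le cm$, choose a real $\theta=O(|s|/m)$ with $\Lambda_1'(\theta)+\Lambda_2'(\theta)=s$. Tilting both laws by $e^{\theta y}$ does not change the conditional law given the sum. After tilting, the variables $\xi_i-\Lambda_i'(\theta)$ are $(\kappa/2,m)$-regular with variances $w_i+O(|s|)$, and we are conditioning on their sum being $0$. Now $\Lambda_1'(\theta)=w_1s/(w_1+w_2)+O(s^2/m)$, and the coefficient of $Z$ changes by $O(|s|/\sqrt m)$. Since $|sZ|/\sqrt m\le Z^2+s^2/m$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:kmt}
Consider an admissible chain such that, for all $k\ge1$,
\[
\E Y_k=0,\qquad v_k-v_{k-1}\ge1,\qquad\Var(Y_k\mid X_{k-1}=o_{k-1},X_k=o_k)\ge1 .
\]
Then there is a standard Brownian motion $W$ such that, for all $n\ge2$ and $z\ge\log n$,
\[
\p\Big(\max_{k\le n}|U_k-W(v_k)|>Cz\Big)\le Ce^{-z}.
\]
\end{proposition}

\begin{proof}
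The construction will not depend on $n$ or $z$. In the estimates we may assume that $n$ is a power of $2$.

\emph{Step 1: smoothing.}
Call $k$ \emph{good} if $k-1$ and $k$ are both renewals. Given the sequence of states, the $Y_k$ are independent, and at a good index the law of $Y_k$ depends only on $k$. By \eqref{eq:c1} and \eqref{eq:oo}, this law has a uniformly bounded exponential moment, and its variance is at least $1$. After centering, it therefore satisfies the hypothesis of Proposition \ref{prop:sak} with a fixed $b$.

Given the states, apply that proposition to the good indices in each of the ranges $[1,2]$ and $(2^{2^{r-1}},2^{2^r}]$, $r\ge1$, independently for different ranges. Each range has finitely many possible sets of good indices, so no measurability issue arises. Replace each good $Y_k$ by the resulting normal variable with the same conditional mean and variance. Then add an independent $\mathcal N(0,k^{-2})$ variable to the $k$th increment, for every $k$.

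Call the new increments $\hat Y_k$ and their sums $\hat U_k$. The chain $(X_k,\hat Y_k)$ is admissible, with $\E\hat U_k=0$ and $\Var\hat U_k=v_k+O(1)$. The ranges that meet $[1,n]$ end by $n^2$. Multiplying their bounds, and using L\'evy's maximal inequality for the added noise, gives
\begin{equation}\label{eq:smooth}
\E\exp\Big(c\max_{k\le n}|U_k-\hat U_k|\Big)\le n^C .
\end{equation}
It thus suffices to approximate $\hat U$. From now on, costs and bridges refer to the new chain.

\emph{Step 2: long bridges are regular.}
Let $j<l\le n$, with $m/4\le l-j\le m$ and $m\ge C\log n$. Let $\xi$ be $\hat U_l-\hat U_j$ minus its mean, under the bridge law $\p^*$. We claim that $\xi$ is $(\kappa,m)$-regular for a fixed $\kappa$. Properties i) and ii) follow from Lemma \ref{lem:mgf}.

Let $N_*$ be the number of good indices in $(j,l]$. By \eqref{eq:oo}, each index is good with unconditional probability at least $1/(2A^2)$. Apply Lemma \ref{lem:mgf} to the admissible chain whose increments are the indicators of good indices. For small $\theta>0$ it gives
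\[
\log\E^*e^{-\theta N_*}\le-\theta m/(8A^2)+C\theta^2m+C .
\]
So $\p^*(N_*<cm)\le e^{-cm}$.

Given the states and the original increments at the indices that are not good, $\xi$ is normal with variance at least $N_*+n^{-2}$. Hence, for real $\theta$ and $u$,
\[
|\E^*e^{(\theta+\ii u)\xi}|\le\E^*\big[e^{\theta\xi}e^{-u^2(N_*+n^{-2})/2}\big].
\]
We have $\E^*e^{\theta\xi}\ge1$ and $\E^*e^{2\theta\xi}\le e^{C\theta^2m}$. For small $|\theta|$, the Cauchy--Schwarz inequality on $\{N_*<cm\}$ therefore bounds the right side by
\[
\big(e^{-cmu^2}+e^{-cm}e^{-u^2/(2n^2)}\big)\,\E^*e^{\theta\xi}.
\]
The second term in parentheses has integral at most $3ne^{-cm}\le1/m$. This proves iii).

\emph{Step 3: the dyadic construction.}
For $k\ge1$, let $k^+$ be the first renewal at or after $k$, and let $k^-$ be the last renewal at or before $k$ (or $0$ if there is none). Let $\omega_k$ record $k^-$, $k^+$, and the states and increments between these times. Put $b_k=\Gamma(k^-,k^+)$.

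Condition on the $\omega_k$ at any increasing sequence of times, and let $j<l$ be consecutive times in it. If $j$ and $l$ are interior to the same excursion, then $\hat U_l-\hat U_j$ is determined. Otherwise $j^+\le l^-$, and by the Markov property at renewals the path between these two times is a bridge, independent of everything outside it. So the increments between consecutive times are conditionally independent, and the law of each depends only on the two adjacent $\omega$'s.

Call $(2^r,2^{r+1}]$, $r\ge0$, the \emph{top intervals}. Call these, and the integer intervals obtained from them by repeated halving, \emph{dyadic}. For $I=(j,l]$ write $\hat U_I=\hat U_l-\hat U_j$ and $v_I=v_l-v_j$, so that $|I|\le v_I\le C|I|$. If $|I|\ge2$, let $k$ be its midpoint and let $I_1,I_2$ be its halves.

The normal transform of a random variable is $\Phi^{-1}$ of its conditional distribution function evaluated at that variable, with independent randomization at atoms. For a top interval $J=(j,l]$, let $Z_J'$ be the normal transform of $\hat U_J$ given $(\omega_j,\omega_l)$. For a dyadic $I=(j,l]$ with $|I|\ge2$, let $Z_I$ be the normal transform of $\hat U_{I_1}$ given $(\omega_j,\omega_k,\omega_l,\hat U_I)$.

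Reveal information level by level, first the new $\omega$'s and then the new increments. By the conditional independence above, the transforms at each level are independent standard normals given all that was revealed before those increments. Hence all the $Z_J'$ and $Z_I$ are independent standard normals.

Take an independent $G_1\sim\mathcal N(0,v_1)$, and define the other $G_k$ through their increments by
\[
G_J=\sqrt{v_J}\,Z_J',\qquad G_{I_1}=\frac{v_{I_1}}{v_I}G_I+\sqrt{\frac{v_{I_1}v_{I_2}}{v_I}}\,Z_I .
\]
This is L\'evy's construction, so $G_k=W(v_k)$ for a standard Brownian motion $W$.

Define the local errors
\[
e_J'=\hat U_J-\sqrt{v_J}\,Z_J',\qquad e_I=\hat U_{I_1}-\frac{v_{I_1}}{v_I}\hat U_I-\sqrt{\frac{v_{I_1}v_{I_2}}{v_I}}\,Z_I,
\]
and put $b_J'=b_j+b_l$ and $b_I=b_j+b_k+b_l$. Suppose that $I\subset(0,n]$, that $m=|I|\ge C\log n$, and that
\begin{equation}\label{eq:small}
b_I\le cm,\qquad|Z_I|\le c\sqrt m,\qquad|\hat U_I|\le cm .
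\end{equation}
Given the three $\omega$'s, we have $\hat U_{I_i}=\mu_i+\xi_i$, where the $\xi_i$ are independent centered bridge sums and the $\mu_i$ are constants. The $\xi_i$ are regular by Step 2. By \eqref{eq:mv}, $\mu_i=O(1+b_I)$ and $\Var\xi_i=v_{I_i}+O(1+b_I)$.

Replacing $\Var\xi_i$ by $v_{I_i}$ changes the two coefficients in Lemma \ref{lem:quant}(b) by $O((1+b_I)/m)$ and $O((1+b_I)/\sqrt m)$. By \eqref{eq:small}, these changes and the shifts $\mu_i$ contribute $O(1+b_I)$. We obtain the first of the bounds
\begin{equation}\label{eq:local}
|e_I|\le C\big(1+b_I+Z_I^2+\hat U_I^2/|I|\big),\qquad|e_J'|\le C\big(1+b_J'+(Z_J')^2\big).
\end{equation}
The second follows in the same way from Lemma \ref{lem:quant}(a), provided that $J\subset(0,n]$, $|J|\ge C\log n$, $b_J'\le c|J|$ and $|Z_J'|\le c|J|^{1/2}$.

\emph{Step 4: an event of high probability.}
For a finite set $F$ of times, let $\Gamma_F$ be the total cost of the distinct excursions that have a point of $F$ in their interior. Let $d_j$ be the distance from $j$ to the next larger point of $F$, with $d_j=\infty$ if there is none. An excursion that starts at $j$ contributes only if its cost is at least $d_j$. By Lemma \ref{lem:exc} with half its exponent, the conditional exponential moment of this contribution is at most $1+Ce^{-cd_j}$. (For $j=0$ we average over $X_0$.) Conditioning at successive renewals gives
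\begin{equation}\label{eq:cost}
\E e^{c\Gamma_F}\le\prod_{j\ge0}(1+Ce^{-cd_j})\le e^{C|F|}.
\end{equation}

Let $K$ be a large constant, chosen below, and let $m_*$ be the power of $2$ in $[Kz,2Kz)$. Suppose for now that $m_*<n$. Call the multiples of $m_*$ in $[m_*,n]$ \emph{nodes}, and let $\mathcal J$ be the set of top intervals in $(m_*,n]$. For a node $q$, let $\mathcal I(q)$ be the set of dyadic intervals with $q$ in their interior. These intervals are nested, their lengths are at least $2m_*$, and their endpoints and midpoints are nodes. Let $F(q)$ consist of these nodes and the endpoints of the intervals in $\mathcal J$. Each of $\mathcal J$, $\mathcal I(q)$ and $F(q)$ has $O(\log n)$ elements.

For $I\in\mathcal I(q)$, the standard normals $G_I/\sqrt{v_I}$ have correlations that decay geometrically in the difference of levels. Their covariance matrix thus has bounded norm, so the sum of their squares has an exponential moment of size at most $n^C$. Combine this with \eqref{eq:cost}, Markov's inequality and a union bound. We find a constant $C_1$, independent of $K$, such that with probability at least $1-Ce^{-z}$ we have $\max_{k\le n}b_k\le C_1z$ and, for every node $q$,
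\begin{equation}\label{eq:good}
\Gamma_{F(q)}+\sum_{J\in\mathcal J}(Z_J')^2+\sum_{I\in\mathcal I(q)}\Big(Z_I^2+\frac{G_I^2}{|I|}\Big)\le C_1z .
\end{equation}
We work on this event. If $K>C_1$, no excursion has two nodes in its interior, so $\Gamma_{F(q)}=\sum_{k\in F(q)}b_k$.

\emph{Step 5: summing the errors.}
Put $\Delta_q=(\hat U_q-\hat U_{m_*})-(G_q-G_{m_*})$. Unwinding the construction gives
\[
\Delta_q=\sum_{J\in\mathcal J}\chi_J'(q)e_J'+\sum_{I\in\mathcal I(q)}\chi_I(q)e_I,
\]
with all coefficients in $[0,1]$. Here $\chi_I$ vanishes at the ends of $I$, equals $1$ at its midpoint, and is linear in $v_q$ on each half. If $k$ is an endpoint of $I$, then $\chi_I(q)\le C|q-k|/|I|$. The intervals of $\mathcal I(q)$ with endpoint $k$ have distinct dyadic lengths exceeding $|q-k|$. So each $b_k$ receives bounded total weight when \eqref{eq:local} is inserted.

We show by induction on the level of $q$ that $|\Delta_q|\le Bz$ for a constant $B$. The endpoints of each $I\in\mathcal I(q)$ belong to earlier levels, so
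\[
|\hat U_I|\le|G_I|+2Bz\le\sqrt{C_1z|I|}+2Bz .
\]
All the intervals involved have length at least $Kz\ge K\log n$. If $K$ is large in terms of $B$ and $C_1$, then \eqref{eq:small} and its analog for $\mathcal J$ hold. Moreover,
\[
\sum_{I\in\mathcal I(q)}\frac{\hat U_I^2}{|I|}\le2C_1z+\frac{8B^2z^2}{m_*}\le\Big(2C_1+\frac{8B^2}K\Big)z .
\]
Now \eqref{eq:local} and \eqref{eq:good} give $|\Delta_q|\le C_2(1+B^2/K)z$, with $C_2$ independent of $B$ and $K$. The same bound starts the induction, since $\mathcal I(q)$ is empty at the top level. Taking $B=2C_2$, and then $K\ge B^2$ large enough, closes the induction.

Finally, iterating \eqref{eq:c1} gives $\E\exp(c\sum|\hat Y_k|)\le C^{m_*}$ for a sum over any $m_*$ consecutive indices. The same holds for the increments of $G$. Outside an event of probability $Ce^{-z}$, all such sums that start in $[1,n]$ are at most $Cz$. This handles the indices up to $m_*$, those between nodes, and the case $m_*\ge n$. With \eqref{eq:smooth}, the proposition follows.
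\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sa}]
Use the base chain with $h=h_0$, and let $L$ be as in the theorem. Set $k_0=0$, and let $k_i$ be the first $k>k_{i-1}$ with $v_k-v_{k_{i-1}}\ge H_0L^2$. By \eqref{eq:mv}, we can choose the constant $H_0\ge1$ so that the bridge over each complete block has variance at least $L^2$. In case (a), stop at step $\lceil T/h\rceil$, which may leave an incomplete last block.

Proposition \ref{prop:block} applies to every block with a fixed $H$. In case (a), the lengths are at most $e^L$. Under \ref{b4} with $L=1$, they are bounded by \eqref{eq:var}. Under \ref{b3} no bound on the length is needed, and an infinite last block is covered by monotone convergence.

The chain $(X_{k_i},(U_{k_i}-U_{k_{i-1}})/L)$ formed from the complete blocks therefore satisfies the hypotheses of Proposition \ref{prop:kmt}, with constants independent of $T$. If it is finite, continue it with independent standard normal increments and a fixed state $x$ with $V(x)\le A$. This preserves the hypotheses. Let $\tilde W$ be the resulting Brownian motion, and put $W(u)=L\tilde W(u/L^2)$.

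By \eqref{eq:var}, at most $n=\lceil C(2+\sigma^2(T)/L^2)\rceil$ blocks meet $[0,T]$, and $\sigma^2(t)$ varies by at most $CL^2$ within a block. Over each block, the oscillations of $U(t)/L$ and of $W(\sigma^2(t))/L$ thus have uniformly bounded exponential moments. Proposition \ref{prop:kmt} and a union bound give \eqref{eq:sa}.

In case (b) the construction does not involve $T$. If there are infinitely many blocks, apply \eqref{eq:sa} at $T=k_ih$ with $z=2\log i$, and use the Borel--Cantelli lemma. Otherwise $\sigma$ is bounded, and letting $T\to\infty$ in \eqref{eq:sa} shows that the error is a.s.\ bounded.
\end{proof}

\section{A Loss System Attaining the Bounds}\label{sec:sharp}

Consider one server with no waiting room. For each $\ell\ge1$, jobs of class $\ell$ arrive at rate $2^{-\ell}$ and need $\ell$ successive exponential phases of service, each of rate $1$. The states are $0$ (idle) and $(\ell,i)$, where $1\le i\le\ell$ is the number of phases remaining. We start from the stationary law
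\[
\pi(0)=1/3,\qquad\pi(\ell,i)=2^{-\ell}/3 .
\]
Long paths entered with exponentially small probability were used by H\"aggstr\"om \cite{Hg} to refute the CLT for a fixed square-integrable function of a geometrically ergodic chain. Our rewards are instead bounded and time-dependent.

A \emph{schedule} specifies the times at which each class is paid for. Completing a phase earns $1$ if its class is being paid for at that time, and nothing else earns a reward. Proposition \ref{prop:drift} applies with $V(0)=1$, $V(\ell,i)=(5/4)^{\ell+i}$ and $g\equiv-1/5$. Thus \ref{b1} and \ref{b2} hold with the same constants for every schedule.

\begin{theorem}\label{thm:sharp}
There are constants $c,C>0$ for which the loss system has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For some schedule, $c\log t\le\sigma(t)\le C\log t$ for all large $t$, and $U(t)/\sigma(t)$ does not converge weakly to $\mathcal N(0,1)$ along any sequence $t\to\infty$.
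\item If $T\ge2$ and $C\log T\le s\le c\sqrt T$, there is a schedule with $cs\le\sigma(T)\le Cs$ and
\[
\sup_y\big|\p(U(T)\le y\sigma(T))-\Phi(y)\big|\ge c\,\frac{\log(2+T/\sigma^2(T))}{\sigma(T)} .
\]
\item For the same $T$ and $s$, there is a schedule with $cs\le\sigma(T)\le Cs$ such that, for every coupling with a standard Brownian motion $W$,
\[
\p\Big(\sup_{t\le T}|U(t)-W(\sigma^2(t))|\ge c\log T\cdot\log\big(2+\sigma(T)/\log T\big)\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R_\ell$ be the reward when class $\ell$ alone is paid for, at all times. Let $N_\ell(t)$ count the class $\ell$ jobs admitted by time $t$, and let $w_\ell(x)$ be the number of class $\ell$ phases remaining in state $x$. Then
\[
R_\ell(t)=\ell N_\ell(t)+w_\ell(X(0))-w_\ell(X(t)).
\]
The martingale $N_\ell(t)-2^{-\ell}\int_0^tI(X(u)=0)\,du$ has variance $2^{-\ell}t/3$. The integral in it has variance $O(t)$ by \ref{b1}, and $\E w_\ell(X(0))^2\le\ell^32^{-\ell}$. By Minkowski's inequality, there is a large $\ell_0$ such that
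\begin{equation}\label{eq:Rl}
\E R_\ell(t)=\tfrac13\ell2^{-\ell}t,\qquad\tfrac14\ell^22^{-\ell}t\le\Var R_\ell(t)\le\tfrac12\ell^22^{-\ell}t\qquad(\ell\ge\ell_0,\ t\ge2^\ell).
\end{equation}
We take $h$ to be a power of $2$, so that \eqref{eq:var} applies at multiples of $2^\ell$.

(a) For $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, pay for class $\ell$ during the window $(2^\ell,2^{\ell+1}]$ only, and never pay for the other classes. By \eqref{eq:Rl}, the reward from this window has $L^2$ norm at most $\ell$. So $\E R(t)$ and $\sigma(t)$ are both at most $2\log_2t$. The last window completed by a large time $t$ has $\ell\ge(\log_2t-1)/2$, and \eqref{eq:var} and \eqref{eq:Rl} give $\sigma^2(t)\ge\ell^2/4-C$. Hence $\sigma(t)$ is of order $\log t$. Since $R(t)\ge0$, we have $U(t)/\sigma(t)\ge-C$ for all large $t$, which rules out a normal limit.

(b) Let $\ell\ge\ell_0$ be the largest integer with $\ell^22^{-\ell}T\ge s^2$. For suitable constants in the range of $s$, the horizon $T$ is large, this integer exists, $\ell\le\log_2T$, and $\ell^22^{-\ell}T\le2s^2$. Take $R=R_\ell$ and write $\sigma=\sigma(T)$. By \eqref{eq:Rl}, we have $s/2\le\sigma\le s$, $\sigma\ge\ell/2$, and $\log(2+T/\sigma^2)\le C\ell$.

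The reward $R(T)$ is a multiple of $\ell$ unless a class $\ell$ job is in service at time $0$ or $T$, which has probability at most $1/4$. By Chebyshev's inequality, with probability at least $1/2$ it is therefore one of the at most $6\sigma/\ell$ multiples of $\ell$ within $2\sigma$ of its mean. So its law has an atom of mass at least $\ell/(12\sigma)$. The distance to any continuous distribution function is at least half of this.

(c) We first claim that, for $R=R_\ell$ with $\ell\ge\ell_0$, for every $M$ exceeding a fixed constant, and for every coupling,
\begin{equation}\label{eq:er}
\p\Big(\sup_{t\le M2^\ell}|U(t)-W(\sigma^2(t))|\ge c\,\ell\log M\Big)\ge\frac12 .
\end{equation}
We compare increments over short windows, as in the classical Erd\H os--R\'enyi argument. Put $k=\lfloor\frac14\log M\rfloor$, and consider $\lfloor M/k\rfloor$ consecutive windows of length $k2^\ell$. Since $R$ is non-decreasing, $U$ falls by at most $k\ell/3$ over each window.

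By \eqref{eq:var} and \eqref{eq:Rl}, $\sigma^2$ rises by at least $k\ell^2/9$ over each window. The corresponding increments of $W$ are thus independent. Each is at most $-\frac\ell3\sqrt{k\log M}\le-2k\ell/3$ with probability at least $1-\Phi(\sqrt{\log M})\ge M^{-2/3}$. For large $M$, this happens in some window with probability at least $1/2$. The error at one end of that window is then at least $k\ell/6$, which proves \eqref{eq:er}.

Let $\ell$ be as in (b). If $s^2\le\sqrt T$, take $R=R_\ell$ and $M=2^{-\ell}T$. Then $\ell$ is of order $\log T$, while $M$ is large and of order $s^2/\log^2T$. So \eqref{eq:er} gives the result.

If $s^2>\sqrt T$, pay for class $\ell'=\lceil\frac23\log_2T\rceil$ during $[0,T/2]$ and for class $\ell$ afterwards. By \eqref{eq:Rl}, the first half of $[0,T]$ has variance $O(T^{1/3}\log^2T)$, and the second has variance of order $s^2$. So $\sigma(T)$ is of order $s$. Applied to the first half, \eqref{eq:er} gives an error of at least $c\log^2T$. This is the required order, since $\sigma(T)\le C\sqrt T$.
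\end{proof}

\begin{remark}
Taking $s$ of order $\sqrt T$ in (c) shows that the coupling error can be of order $\log^2T$ even when $\Var R(T)$ is of order $T$. So \ref{b4} cannot be replaced by a lower bound on the variance at the horizon alone. For a fixed $\ell\ge\ell_0$, the reward $R_\ell$ satisfies \ref{b4}, and \eqref{eq:er} shows that the order $\log T$ in Theorem \ref{thm:sa}(b) cannot be improved either.
\end{remark}

\end{document}
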